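\documentclass[fleqn]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dm}{\mathit{dm}}

\title{An Erd\H{o}s--Gallai Theorem, up to Constant Slack, for Degree
  Matrices of Graph Colorings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  The degree matrix of a $k$-coloring of the edges of $K_n$ lists the
  degree of each vertex in each color. Such matrices were the
  abstraction behind the computation of $R(4,3,3)$. Recognizing them is
  NP-hard for $k\geq 3$. We prove that the multicolor Erd\H{o}s--Gallai
  inequalities nevertheless suffice when they hold with a small slack:
  an integer matrix with even column sums is a degree matrix if it comes
  from a fractional coloring with all weights at least $C/n$. The
  constant $C$ depends on neither $n$ nor $k$. In particular, row sums
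  and parity are the only obstructions when every entry exceeds half of
  its column mean by $C$. We also treat colors of small degree. For $n$
  large in terms of $\eps$, it suffices that in each column the minimum
  is positive, at least $\frac12+\eps$ times the mean, and at least
  $(\ln^2 n)/n$ times the maximum. The factor $\frac12$ is best possible.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks when the edges of a complete graph can be colored so
that every vertex has a prescribed degree in every color. Call an
$n\times k$ matrix $M$ \emph{realizable} if $K_n$ has an edge coloring
in which each vertex $v$ meets exactly $M_{v,c}$ edges of color $c$.
Such a matrix is \emph{admissible}: its entries are nonnegative
integers, its rows sum to $n-1$, and its column sums are even.

Codish, Frank, Itzhakov and Miller~\cite{CFIM} proved that $R(4,3,3)=30$
by a computation that searches for degree matrices before it searches
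for colorings. They propose these matrices as the multicolor
counterpart of degree sequences. Degree sequences are characterized by
the theorem of Erd\H{o}s and Gallai~\cite{EG}, and the candidate matrices
in~\cite{CFIM} are found by applying that theorem to one column at a
time. This ignores the interaction between colors. Suppose that eight
vertices ask for five edges in each of the colors $1,2,3$, and eight
others ask for five edges in each of the colors $4,5,6$. Every column is
graphical, yet no edge between the two halves can be colored.

There is a reason why no multicolor criterion is available. D\"urr,
Gui\~nez and Matamala~\cite{DGM} showed that realizability is NP-hard
already for $k=3$. The known positive results concern special matrices.
For three colors, Kundu~\cite{Kundu} treats the case where the entries
of one column differ by at most one, Gui\~nez, Matamala and
Thomass\'e~\cite{GMT} allow a difference of two in the bipartite
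setting, and Busch {\it et al.}~\cite{BFH} treat the case where two
colors are sparse. For any number of colors, Aksen, Mikl\'os and
Zhou~\cite{AMZ} treat complete bipartite graphs in which all vertices of
one side have the same row. Rounding methods apply much more widely, but
they meet the prescribed degrees only up to an additive
error~\cite{BF,CG,FS}.

We show that this error can be removed. A \emph{fractional coloring}
gives each edge $k$ nonnegative weights that sum to $1$, and its degree
matrix adds up the weights at each vertex. The degree matrices of
fractional colorings form a polytope, described by a multicolor form of
the Erd\H{o}s--Gallai inequalities (Lemma~\ref{lem:ineq}).

\begin{theorem}\label{thm:main}
  There is an absolute constant $C$ such that the following holds for
  all $n$ and $k$. If an admissible $n\times k$ matrix is the degree
  matrix of a fractional coloring of $K_n$ with all weights at least
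  $C/n$, then it is realizable. A realization can be found in polynomial
  time.
\end{theorem}

The hypothesis sets aside only a constant amount of degree in each color
at each vertex. The rest of the fractional coloring is arbitrary, and
$k$ may be linear in $n$. For fixed $k$ it follows that the inequalities
and parity decide realizability everywhere except within constant
distance of the boundary of the polytope (Corollary~\ref{cor:boundary}).
The theorem also yields a test that can be read off the matrix.

\begin{theorem}\label{thm:half}
  An admissible matrix is realizable if every entry is at least half the
  mean of its column plus $C$. For every $k\geq2$, the statement is false
  with $-1$ in place of $C$.
\end{theorem}

Both theorems need all entries to be at least a large constant. Our last
result reaches the same threshold $\frac12$ when the color classes may
be as sparse as perfect matchings, provided that no entry is very large
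compared with the others in its column.

\begin{theorem}\label{thm:sparse}
  For every $\eps>0$ there is an $n_0$ such that an admissible
  $n\times k$ matrix with $n\geq n_0$ and positive entries is realizable
  if every column satisfies
  \[
    \min\geq(\tfrac12+\eps)\cdot\mathrm{mean}
    \qquad\text{and}\qquad
    \max\leq\frac{n}{\ln^2 n}\cdot\min .
  \]
\end{theorem}

For example, for large $n$ it is enough that every column satisfies
$0<\max\leq(2-\eps)\min$, whatever the number of colors.

The argument has three steps, which follow the preliminaries of
Section~\ref{sec:prelim}. Section~\ref{sec:routing} builds a network of
bounded degree in which rounding errors can be carried from vertex to
vertex until they cancel. Section~\ref{sec:exact} rounds a fractional
coloring so that the result contains the local switches needed to
operate this network. Theorems~\ref{thm:main} and~\ref{thm:half} are
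deduced in Section~\ref{sec:realize}. Section~\ref{sec:sparse} takes the
third step, and proves Theorem~\ref{thm:sparse} by applying the rounding
theorem to a contraction of $K_n$. Section~\ref{sec:conclude} concludes.
The switches are absorbers in the sense of R\"odl, Ruci\'nski and
Szemer\'edi~\cite{RRS}, and arranging absorbers along a template of
bounded degree is an idea of Montgomery~\cite{Mont}.

\section{Preliminaries and Notation}\label{sec:prelim}

The set of colors is $[k]=\{1,\ldots,k\}$. The case $k=1$ is trivial, so
we assume $k\geq2$. Multigraphs may have loops, and a loop counts twice
at its vertex. We write $\|\cdot\|$ for the maximum norm and $\one_c$
for the unit vector of color $c$.

\begin{definition}[\textbf{fractional coloring, degree matrix}]
  A fractional coloring $x$ of a multigraph $H$ assigns a probability
  vector $(x_e^1,\ldots,x_e^k)$ to each edge $e$. Its degree matrix is
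  given by $\dm(x)_{v,c}=\sum_{e\ni v}x_e^c$, and the \emph{size} of
  color $c$ is $\sum_e x_e^c$. A coloring is a fractional coloring with
  weights in $\{0,1\}$.
\end{definition}

\begin{lemma}[\textbf{multicolor Erd\H{o}s--Gallai inequalities}]
  \label{lem:ineq}
  Let $0\leq\lambda\leq1$. A real $n\times k$ matrix $M$ is the degree
  matrix of a fractional coloring of $K_n$ with all weights at least
  $\lambda/k$ if and only if every real $n\times k$ matrix $y$ satisfies
  \begin{equation}\label{eq:EG}
    \sum_{v,c}y_{v,c}M_{v,c}\leq
    \sum_{u<v}\Big((1-\lambda)\max_c\,(y_{u,c}+y_{v,c})
      +\frac{\lambda}{k}\sum_c(y_{u,c}+y_{v,c})\Big).
  \end{equation}
\end{lemma}

\begin{proof}
  These degree matrices form a compact convex set. Maximizing edge by
  edge shows that the right side of~(\ref{eq:EG}) is its support
  function. \qed
\end{proof}

With $\lambda=0$ the inequalities are necessary for realizability. For
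$k=2$, take disjoint vertex sets $S,T$, let the first column of $y$ be
$1$ on $S$ and $-1$ on $T$, and let all other entries be $0$. This gives
$\sum_{S}M_{v,1}-\sum_{T}M_{v,1}\leq|S|(n-1-|T|)$, a familiar form of
the inequalities of~\cite{EG}. The hypothesis of Theorem~\ref{thm:main}
says that~(\ref{eq:EG}) holds with $\lambda=Ck/n\leq1$.

We use one explicit formula. Let $n\geq3$, and let $M$ be a real matrix
with row sums $n-1$ and column sums $T_c$. Put
\begin{equation}\label{eq:additive}
  x_{uv}^c=\frac{1}{n-2}\Big(M_{u,c}+M_{v,c}-\frac{T_c}{n-1}\Big).
\end{equation}
Then $\sum_c x_{uv}^c=1$ and $\sum_{u\neq v}x_{uv}^c=M_{v,c}$. So if
these numbers are nonnegative, they form a fractional coloring with
degree matrix $M$.

The next three lemmas are known. The first is the rounding argument of
Beck and Fiala~\cite{BF}. The second underlies the method of
amalgamations~\cite{Hilton}; see Bryant~\cite{Bryant}. Both are proved
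in Appendix~\ref{app:proofs} in the form that we need.

\begin{lemma}[\textbf{approximate rounding}]\label{lem:BF}
  Consider finitely many items. Item $i$ has finitely many options $o$,
  each with a probability $p_{i,o}$ and a nonnegative load vector
  $a_{i,o}$ whose coordinates sum to at most $L$. One can choose in
  polynomial time an option $o(i)$ for each item so that
  $\|\sum_i a_{i,o(i)}-\sum_{i,o}p_{i,o}a_{i,o}\|\leq2L$.
\end{lemma}

\begin{lemma}[\textbf{balancing twins}]\label{lem:twins}
  Let $U$ be a set of vertices in an edge-colored simple graph such that
  $N(u)\setminus\{u'\}=N(u')\setminus\{u\}$ for all $u,u'\in U$. By
  repeatedly exchanging the colors of two edges $uz$ and $u'z$ with
  $u,u'\in U$, one can reach a coloring in which, for each color, the
  degrees of the vertices of $U$ differ by at most one.
\end{lemma}

There is an absolute integer constant $d$ such that for every $k$ one
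can construct in polynomial time a graph $\Lambda$ on $[k]$, of maximum
degree at most $d$, in which at least $\min(|S|,k-|S|)/d$ edges leave
each set $S$ (see~\cite{Alon,HLW}). We fix such an expander on the
colors. A \emph{shift} is a vector in $\mathbb{Z}^k$ whose coordinates
sum to zero.

\begin{lemma}\label{lem:shift}
  Every shift $f$ is a sum of vectors $\one_\alpha-\one_\beta$ with
  $\alpha\beta\in\Lambda$, in which each ordered pair $(\alpha,\beta)$
  occurs at most $d\|f\|$ times.
\end{lemma}

\begin{proof}
  Give each edge of $\Lambda$ capacity $d\|f\|$. For every $S$ we have
  $\sum_{c\in S}f_c\leq\|f\|\min(|S|,k-|S|)$, which is at most the
  capacity leaving $S$. By the max-flow min-cut theorem there is an
  integer flow with net outflow $f_c$ at each $c$. \qed
\end{proof}

\section{Routing: Cancelling Errors along a Sparse Network}
\label{sec:routing}

After rounding, the error in the row of each vertex is a shift. We want
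to cancel these errors while sending only bounded shifts between
vertices. This is possible if the errors already cancel to some extent
on a fixed family of sets.

Let $X$ be a nonempty ordered set, and let $h\geq0$ be least with
$4^h\geq|X|$. For $0\leq j\leq h$, cut $X$ into consecutive
\emph{blocks of level $j$}, each of size $4^j$ except possibly the last.
Blocks of different levels are regarded as different. They form a tree
with root $X$ in which a block has at most four children. Given vectors
$\delta(v)$ for $v\in X$, we write $\delta(I)=\sum_{v\in I}\delta(v)$.

\begin{lemma}[\textbf{routing}]\label{lem:routing}
  There is a loopless multigraph $\Gamma$ on $X$, of maximum degree at
  most $42$, with the following property. Let $\delta(v)$, $v\in X$, be
  shifts such that $\delta(X)=0$ and $\|\delta(I)\|\leq B2^j$ for every
  block $I$ of every level $j$. Then one can send a shift of norm at most
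  $B+5$ along each edge of $\Gamma$ so that the net amount leaving each
  vertex $v$ is $\delta(v)$.
\end{lemma}

\begin{proof}
  We first build an auxiliary network. A block $I$ of level $j$ has nodes
  $(I,1),\ldots,(I,2^j)$, joined in a path. If $I$ has parent $J$, then
  $(I,i)$ is also joined to $(J,2i)$. All degrees are at most $7$, and
  the number of nodes is
  \[
    \sum_{j=0}^{h}\lceil|X|/4^j\rceil\,2^j\leq2|X|+2^{h+1}\leq6|X| .
  \]
  Map the nodes to $X$, at most six to each vertex, so that the node of
  the level $0$ block $\{v\}$ goes to $v$. Let $\Gamma$ be the image of
  the network, with loops deleted. It suffices to find shifts on the
  edges of the network such that $\delta(v)$ leaves the level $0$ node of
  $v$ and the net amount leaving every other node is zero.

  For $I$ of level $j$ and $0\leq i\leq2^j$, round each coordinate of
  $i2^{-j}\delta(I)$ up or down so as to obtain a shift $P(I,i)$. This is
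  possible because the coordinates sum to zero. Note that $P(I,0)=0$,
  that $P(I,2^j)=\delta(I)$, and that $P$ vanishes on the root. If $I$
  has parent $J$, let $(I,i)$ send $P(I,i)-P(I,i-1)$ to $(J,2i)$. This
  shift has norm at most $B+2$.

  Now let $J$ have level $j+1$. Its first $i$ nodes together receive
  $\sum_I P(I,\lfloor i/2\rfloor)$ from the children $I$ of $J$, and send
  $P(J,i)$ to the parent of $J$. For $i=2^{j+1}$ these two amounts are
  equal. For smaller $i$, let $(J,i)$ send their difference to $(J,i+1)$.
  Then every node of $J$ is balanced. Without rounding, the difference
  would be $(2\lfloor i/2\rfloor-i)2^{-j-1}\delta(J)$, of norm at most
  $B$. It involves at most five rounded vectors, so its norm is at most
  $B+5$. \qed
\end{proof}

Shifts will be carried by paths of length two. A \emph{cherry} for two
vertices $u,u'$ is a pair of edges $uz,u'z$ with $z\neq u,u'$. In a
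coloring it has \emph{type} $(\alpha,\beta)$ if $uz$ has color $\alpha$
and $u'z$ has color $\beta$. Exchanging these two colors moves
$\one_\alpha-\one_\beta$ from the row of $u$ to the row of $u'$, and
changes no other row.

To cover bipartite graphs as well, we equip a multigraph $H$ with
\emph{sides}. Either the whole vertex set is the only side, or there are
two sides and every edge joins one to the other.

\begin{definition}[\textbf{linked}]
  $H$ is $m$-linked if the following holds for every loopless multigraph
  $\Gamma$ on its vertices that has maximum degree at most $42$ and no
  edge between different sides. One can choose, for each edge $uu'$ of
  $\Gamma$, a set of $m$ cherries for $u,u'$ in $H$, so that all the
  chosen cherries are edge-disjoint.
\end{definition}

\begin{lemma}\label{lem:linked}
  Let $H$ be a simple graph on $n$ vertices in which any two vertices on
  the same side have at least $\eps n$ common neighbors, where
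  $0<\eps\leq1$. Then $H$ is $\lfloor\eps^2n/1000\rfloor$-linked. In
  particular, $K_n$ is $\lfloor n/4000\rfloor$-linked.
\end{lemma}

\begin{proof}
  Put $m=\lfloor\eps^2n/1000\rfloor$. We may assume that $m\geq1$, so
  that $\eps n\geq1000$. Choose the at most $21nm$ cherries greedily.
  Call a vertex busy once it is the middle vertex of at least
  $\eps n/16$ cherries, and never use it as a middle vertex again. At
  most $336m/\eps$ vertices are busy, and at most $42m+\eps n/8+2$ edges
  are used at any vertex. So the number of common neighbors unavailable
  for the next cherry is at most
  \[
    336m/\eps+2(42m+\eps n/8+2)\leq0.42\,\eps n+\eps n/4+4<\eps n .
  \]
  Hence the process does not get stuck. \qed
\end{proof}

\section{Exact Rounding of Fractional Colorings}\label{sec:exact}

\begin{theorem}[\textbf{exact rounding}]\label{thm:exact}
  Put $C_1=140d^2$. Let $H$ be an $m$-linked multigraph, $m\geq1$, and
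  let $x$ be a fractional coloring of $H$ with all weights at least
  $C_1/m$. If the entries of $\dm(x)$ and the sizes of the colors are
  integers, then $H$ has a coloring with degree matrix $\dm(x)$.
\end{theorem}

\begin{proof}
  Apply Lemma~\ref{lem:routing} to each side, and let $\Gamma$ be the
  union of the resulting multigraphs. Fix an order on the two ends of
  each edge $\gamma$ of $\Gamma$, and choose $m$ cherries for it, all
  edge-disjoint.

  \paragraph{\bf step 1: rounding.}
  We apply Lemma~\ref{lem:BF}. The items are the chosen cherries and the
  remaining edges. The options of a remaining edge $e$ are the colors,
  with probabilities $x_e^c$. The options of a cherry $(e,e')$ are its
  possible types, with the following distribution. First put mass
  $140d/m$ on each ordered pair $(\alpha,\beta)$ with
  $\alpha\beta\in\Lambda$. In either marginal this gives each color mass
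  at most $140d^2/m=C_1/m$. What is left of $x_e$ and of $x_{e'}$ is
  therefore nonnegative, with the same total, and we couple these
  remainders arbitrarily. The marginals are then $x_e$ and $x_{e'}$.

  The load vector of an option has three kinds of coordinates.
  \begin{enumerate}
  \item For a block $I$ of level $j$ and a color $c$: the number of ends
    in $I$ of those edges of the item that receive color $c$, multiplied
    by $2^{-j}$.
  \item For a color $c$: the number of edges of the item that receive
    color $c$.
  \item For an edge $\gamma$ of $\Gamma$ and a pair $(\alpha,\beta)$: the
    value $1$ if the item is a cherry chosen for $\gamma$ and the option
    is $(\alpha,\beta)$, and $0$ otherwise.
  \end{enumerate}
  A vertex lies in one block of each level, so an edge contributes less
  than $4$ to the coordinates of the first kind. Hence we may take
  $L=2(4+1)+1=11$. We obtain a coloring in which every coordinate is
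  within $22$ of its expected value.

  \paragraph{\bf step 2: correcting the sizes.}
  The size of each color is within $22$ of its size in $x$, which is an
  integer. Recolor edges from colors that are too large to colors that
  are too small, until all sizes are correct. Each color gains at most
  $22$ edges or loses at most $22$ edges.

  Let $\delta(v)$ be the present row of $v$ minus its row in $\dm(x)$.
  This is a shift. Since the sizes are correct, $\delta(X)=0$ for each
  side $X$. For a block $I$ of level $j$,
  \[
    \|\delta(I)\|\leq22\cdot2^j+44\leq66\cdot2^j .
  \]
  Moreover, let $\gamma$ be an edge of $\Gamma$ and let
  $\alpha\beta\in\Lambda$. After step~1 at least $140d-22$ of the
  cherries for $\gamma$ had type $(\alpha,\beta)$, and at most $44$ of
  these have since changed. So at least $71d$ of them remain.

  \paragraph{\bf step 3: routing.}
  Lemma~\ref{lem:routing}, with $B=66$, assigns to each edge $\gamma$ of
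  $\Gamma$ a shift $f_\gamma$ of norm at most $71$, to be sent from its
  first end to its second. Write $f_\gamma$ as in Lemma~\ref{lem:shift}.
  For each term $\one_\alpha-\one_\beta$, exchange the colors of a
  different cherry of type $(\alpha,\beta)$ chosen for $\gamma$. There
  are enough of these, and they are all edge-disjoint. The total effect
  is to subtract $\delta(v)$ from the row of each vertex $v$. \qed
\end{proof}

\section{Realizing Degree Matrices}\label{sec:realize}

From now on $C=8000\,C_1$.

\begin{proof}[of Theorem~\ref{thm:main}]
  The weights on an edge sum to $1$, so $n\geq2C$. By
  Lemma~\ref{lem:linked}, $K_n$ is $m$-linked with
  $m=\lfloor n/4000\rfloor\geq n/8000$, and so $C/n\geq C_1/m$. The size
  of a color is half of a column sum, which is an integer. Now apply
  Theorem~\ref{thm:exact}. A suitable rational $x$ can be found by linear
  programming. The rest of the construction consists of a greedy choice,
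  Lemma~\ref{lem:BF} and flow computations, so it takes polynomial time.
  \qed
\end{proof}

The same proof applies to every graph covered by
Lemma~\ref{lem:linked}, provided that the weights are at least
$C/(\eps^2n)$ and that the degrees and sizes are integers. This includes
$K_{a,b}$ with $n=a+b$ and $\eps=\min(a,b)/n$, which is the problem of
reconstructing a colored grid from its row and column
projections~\cite{DGM}.

\begin{corollary}\label{cor:boundary}
  Let $M$ be admissible. Suppose that every real matrix $M'$ with row
  sums $n-1$ and $\|M'-M\|\leq2Ck$ satisfies~(\ref{eq:EG}) with
  $\lambda=0$. Then $M$ is realizable.
\end{corollary}

\begin{proof}
  Put $\lambda=Ck/n$. If $\lambda>\frac12$, then some such $M'$ has a
  negative entry, contrary to Lemma~\ref{lem:ineq}. So
  $\lambda\leq\frac12$. Let $M_0$ have all entries $(n-1)/k$, and put
  $M'=(M-\lambda M_0)/(1-\lambda)$. Then
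  $\|M'-M\|\leq2\lambda\|M-M_0\|\leq2Ck$, so $M'=\dm(x')$ for a
  fractional coloring $x'$. The weights $(1-\lambda)x'+\lambda/k$ are at
  least $C/n$ and have degree matrix $M$. \qed
\end{proof}

Some slack is necessary. Fix a Petersen graph in $K_{10}$, and give each
of the $30$ other edges a color of its own. Add three colors that are to
have degree $1$ at every vertex. The resulting matrix is admissible, and
weights $\frac13$ on the Petersen graph realize it fractionally. It is
not realizable, because the Petersen graph has no proper $3$-edge-coloring.
Unless $\mathrm{P}=\mathrm{NP}$, there are also such examples with $k=3$,
by~\cite{DGM}.

\begin{proof}[of Theorem~\ref{thm:half}]
  Let $\mu_c$ be the mean of column $c$. Then $T_c/(n-1)\leq\mu_c+1$, so
  the weights~(\ref{eq:additive}) are at least $(2C-1)/(n-2)\geq C/n$.
  Theorem~\ref{thm:main} applies.

  For the second statement let $a\geq1$, $s=2a+2$ and $n=ks$. Divide the
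  vertices into $k$ groups of size $s$. A vertex of group $i$ asks for
  $a$ edges in each color other than $i$, and for all its other edges in
  color $i$. Each column sums to $s(n-1)$, so the matrix is admissible.
  Its least entry is $a=n/(2k)-1$, which exceeds half the column mean
  minus $1$. An edge between two groups has at least one end whose group
  differs from its color. A realization would therefore give
  $\binom{k}{2}s^2\leq ks(k-1)a$, that is, $s\leq2a$. \qed
\end{proof}

Taking $k$ fixed and $a$ large shows that the constant $\frac12$ cannot
be lowered in Theorem~\ref{thm:sparse} either.

\section{Sparse Colors: Realizing Matrices with Small Entries}
\label{sec:sparse}

This section proves Theorem~\ref{thm:sparse}. We merge the vertices into
cells of size about $\sqrt n$. The color degrees of a cell are then large
enough for Theorem~\ref{thm:exact}. Lemma~\ref{lem:twins} can take a cell
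apart again, but only if its vertices have equal demands. So each vertex
first spends the irregular part of its row on a set of edges that it
\emph{owns}. Between an owner and a cell, one side is arbitrary and the
other is uniform, as in~\cite{AMZ}.

Assume that $\eps\leq\frac12$ and that $n$ is large. Implied constants
and $o(\cdot)$ terms depend only on $\eps$ and $n$. We use the Chernoff
bound: a sum of independent variables in $[0,L]$, with mean at most $A$,
deviates from its mean by $tA$ or more with probability at most
$2\exp(-t^2A/(3L))$, for $0<t\leq1$. It remains valid for a sample drawn
without replacement, and for sums of independent such
samples~\cite[Theorem~4]{Hoeffding}. We always have
$A/L=\Omega(\ln^2n)$, take $t=(\ln n)^{-1/4}$, and consider polynomially
many sums. After each random choice we may thus fix an outcome in which
all the stated estimates hold.

\paragraph{\bf step 1: tokens and shades.}
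Vertex $v$ holds $M_{v,c}$ \emph{tokens} of color $c$. Let $f_c$ be the
minimum of column $c$, and divide color $c$ into $f_c$ \emph{shades}. At
each vertex, designate one \emph{basic} token of each shade. The other
tokens are \emph{extra}. Thus every vertex has $F=\sum_cf_c$ basic tokens
and $E=n-1-F$ extra tokens. List the extra tokens of color $c$ vertex by
vertex, and give them the shades of $c$ in cyclic order. A vertex then
has at most $n/\ln^2n$ extra tokens of any one shade.

Let $\xi_\sigma n$ be the total number of extra tokens of shade $\sigma$.
The mean of column $c$ is at most $f_c/(\frac12+\eps)\leq(2-2\eps)f_c$.
Hence $\xi_\sigma\leq1-\eps$ and $F\geq(n-1)/2$. Also
$\sum_\sigma\xi_\sigma=E$. Put
\[
  g=\lceil10/\eps\rceil+1,\quad
  \nu_\sigma=1-\xi_\sigma-\frac{1+\xi_\sigma}{g-1},\quad
  N=\sum_\sigma\nu_\sigma,\quad
  \theta=\frac{n}{(g-1)N}.
\]
Then $4\eps/5\leq\nu_\sigma\leq1$, and so $1/g\leq\theta\leq1/3$.
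Summing over the shades gives
\begin{equation}\label{eq:N}
  (1-1/g)N=n-1-2(E+F/g).
\end{equation}

\paragraph{\bf step 2: cells and ownership.}
Let $s$ be an even integer within $2$ of $\sqrt n$, and put
\[
  p=\Big\lfloor\frac{n}{gs}\Big\rfloor,\qquad
  h=\Big\lfloor\frac{E+F/g}{(g-1)s}\Big\rfloor,\qquad
  \phi=(g-1)hs-E .
\]
Then $F/g-gs<\phi\leq F/g$, so both $\phi$ and $hs$ are $\Theta(n)$.
From~(\ref{eq:N}) we get
\begin{equation}\label{eq:free}
  (p-2h)s=(1-\theta)N/g+o(n),
\end{equation}
and in particular $p>2h$.

Divide the vertices at random into \emph{cells} $(i,a)$ of size $s$,
where $i\in[g]$ and $a\in\mathbb{Z}_p$, leaving fewer than $gs$
\emph{exceptional} vertices. The cells with first coordinate $i$ form
\emph{group} $i$. Independently, divide the shades at random into $g$
\emph{classes} whose sizes differ by at most one. By the Chernoff bound
with $A=n$ and $L=n/\ln^2n$ we may assume the following.
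\begin{enumerate}
\item[(a)] Each vertex has $E/g+o(n)$ extra tokens in each class, and the
  sum of $\nu_\sigma$ over each class is $N/g+o(n)$.
\item[(b)] For each shade $\sigma$, any $h$ consecutive cells of a group
  hold $\xi_\sigma hs+o(n)$ extra tokens of shade $\sigma$. The
  exceptional vertices together hold $o(n)$ tokens of shade $\sigma$.
\end{enumerate}
Choose $\phi$ shades in each class and call them \emph{fillers}.

An exceptional vertex owns all its edges. A vertex in cell $(i,a)$ owns
its edges to the cells $(j,a+1),\ldots,(j,a+h)$ for all $j\neq i$. As
$p>2h$, no edge between cells has two owners. A vertex of group $i$ owns
$(g-1)hs=E+\phi$ edges. On these it will spend its extra tokens, together
with its basic tokens of the fillers of class $i$. Let $b_i(c)$ be the
number of tokens of color $c$ that it keeps. This number is the same for
all vertices of the group.

\paragraph{\bf step 3: coloring the owned edges.}
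Each token that a vertex of group $i$ is to spend picks, independently
and uniformly, a destination group different from $i$ and from the class
of its shade. By~(a), the vertex sends to each group $j\neq i$ about
\[
  \frac{E}{g}\Big(\frac1{g-1}+\frac{g-2}{g-2}\Big)=\frac{E}{g-1}
\]
extra tokens and about $\phi/(g-1)$ basic tokens, with errors $o(n)$. The
total is $hs+o(n)$. For each destination that has too many tokens, the
vertex withdraws a uniformly random set of basic tokens of the required
size. It redirects them so that exactly $hs$ tokens go to each group
$j\neq i$. A basic token is redirected with probability $o(1)$, and the
basic tokens of a shade lie at different vertices. So only $o(n)$ tokens
of each shade are redirected.

Color the edges among the exceptional vertices properly with shades, and
spend the corresponding basic token at both ends of each edge. Each
exceptional vertex is left with $gps$ tokens, of which $n/g+o(n)$ lie in
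each class. By Hall's theorem it can send $ps$ of them to each group,
with no token of class $j$ going to group $j$.

Now every vertex matches the tokens that it sent to a group with the
edges that it owns to that group, uniformly at random and independently
of the other vertices. Each edge takes the shade of its token.

Let $U$ be a cell of group $j$. It receives no token of class $j$. Let
$\sigma$ be a shade of another class. Each group other than $j$ contains
$hs$ vertices, in $h$ consecutive cells, that own their edges to $U$.
By~(b), these vertices together sent $\ell_\sigma hs+o(n)$ tokens of
shade $\sigma$ to group $j$, where
\[
  \ell_\sigma=\xi_\sigma+\frac{\xi_\sigma+\chi_\sigma}{g-1}\leq1-\nu_\sigma ,
\]
and $\chi_\sigma$ is $1$ for a filler and $0$ otherwise. Here the second
term comes from the group with the same index as the class of $\sigma$,
and the first from the other $g-2$ groups. Each such token lands on an
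edge to $U$ with probability $1/h$. A token of an exceptional vertex does
so with probability at most $1/p$. Hence $U$ receives
$(\ell_\sigma+o(1))s$ edges of shade $\sigma$.

\paragraph{\bf step 4: the other edges between groups.}
Each vertex of a cell has $(p-2h)s$ unowned edges to each other group.
Give every unowned edge between groups $i$ and $j$ an independent random
shade outside classes $i$ and $j$, with probabilities proportional to
$\nu_\sigma$. Each permitted shade then occurs on $\Omega(n)$ such edges.
Let $U$ be a cell of group $j$ and let $\sigma$ lie outside class $j$.
By~(a) and~(\ref{eq:free}), the number of new edges of shade $\sigma$ at
$U$ is
\[
  (g-2)s\cdot\frac{(1-\theta)N}{g}\cdot\frac{\nu_\sigma}{(1-2/g)N}+o(s)
  =\big((1-\theta)\nu_\sigma+o(1)\big)s .
\]

Only the edges inside the groups are now uncolored. For a cell $U$ of
group $j$, let $H_U$ be the graph of those edges that meet $U$ and are
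not owned by a vertex of $U$. Let $R_U(c)$ be $sb_j(c)$ minus the number
of edges of $H_U$ that have color $c$ so far. A vertex keeps as many
tokens as it has edges in $H_U$, so $\sum_cR_U(c)=s(ps-1)$.

Consider the contribution of a shade $\sigma$ of $c$ to $R_U(c)$. It is
$0$ if $\sigma$ is a filler of class $j$, and $s$ if $\sigma$ is any
other shade of class $j$. Otherwise it is
$(1-\ell_\sigma-(1-\theta)\nu_\sigma+o(1))s$, where
$1-\ell_\sigma-(1-\theta)\nu_\sigma\geq\theta\nu_\sigma$. Call $c$
\emph{open} in group $j$ if $b_j(c)>0$. If $c$ is not open, then
$R_U(c)=0$. If $c$ is open, then
\begin{equation}\label{eq:residual}
  R_U(c)=(1+o(1))\,\rho_{j,c}\,s,\qquad\rho_{j,c}\geq\frac{\eps}{2g},
\end{equation}
where $\rho_{j,c}$ does not depend on the cell $U$ within the group.

\paragraph{\bf step 5: parity.}
Let $r_j(c)$ be the sum of $R_U(c)$ over the cells of group $j$. Then
$\sum_cr_j(c)=ps(ps-1)$ is even. Also $\sum_jr_j(c)$ is the sum of column
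$c$ minus twice the number of edges of color $c$, so it is even too. We
now make every $r_j(c)$ even.

Let $J_c$ be the graph on $[g]$ in which $ij$ is an edge when $c$ has a
shade outside classes $i$ and $j$. If $c$ has shades in more than one
class, then $J_c$ is connected. If all its shades lie in class $j$, then
$J_c$ is a clique together with the isolated vertex $j$, and
$r_j(c)=psb_j(c)$ is even. In either case $J_c$ has a subgraph $Q_c$
whose vertices of odd degree are exactly those $j$ with $r_j(c)$ odd.

The sum modulo $2$ of all the $Q_c$ has even degrees, so it is a sum of
at most $g^2$ triangles. Since $g\geq4$, each triangle lies in some
$J_c$. Add it modulo $2$ to the corresponding $Q_c$. This preserves the
parities of the degrees, and now each pair $ij$ lies in $Q_c$ for an even
number of colors $c$. Split these colors into pairs. For each pair
$\{\alpha,\beta\}$, take an edge between groups $i$ and $j$ that received
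color $\alpha$ in step~4, and recolor it $\beta$.

All the $r_j(c)$ are now even. Each $R_U(c)$ has changed by at most
$g^2$, and only for open colors. So~(\ref{eq:residual}) still holds.

\paragraph{\bf step 6: the edges inside a group.}
Fix a group $j$, and use only the colors open in it. Give each vertex of
a cell $U$ the real row $R_U/s$. These rows sum to $ps-1$.
Apply~(\ref{eq:additive}) to the complete graph on the group.
By~(\ref{eq:residual}), each weight of color $c$ is
$(1+o(1))\rho_{j,c}/(ps)\geq\eps/(3n)$.

Contract each cell to a single vertex, keeping parallel edges and loops.
The resulting multigraph contains $s^2$ edge-disjoint copies of $K_p$. By
Lemma~\ref{lem:linked} it is $m$-linked for
$m=s^2\lfloor p/4000\rfloor=\Omega(n^{3/2})$, so all weights exceed
$C_1/m$. The degrees $R_U(c)$ and the sizes $r_j(c)/2$ are integers.
Theorem~\ref{thm:exact} therefore colors the edges inside the group so
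that exactly $R_U(c)$ of their ends of color $c$ lie in each cell $U$.

\paragraph{\bf step 7: separating the cells.}
All edges are now colored. For a cell $U$ of group $j$, the degrees in
color $c$ of its vertices in $H_U$ sum to $sb_j(c)$. These vertices are
twins in $H_U$, so Lemma~\ref{lem:twins} makes each of the degrees equal
to $b_j(c)$. Do this for the cells in turn.

An exchange for $U$ involves two edges $uz,u'z$ of $H_U$. If $z\notin U$,
then $z$ owns both or neither. So for every vertex outside $U$, the
numbers of edges of each color among its owned edges, and among its other
edges, do not change. In the end every vertex has exactly the colors of
the tokens it spent on the edges it owns, and the colors of the tokens it
kept on its other edges. The degree matrix is $M$, and
Theorem~\ref{thm:sparse} is proved. \qed

\section{Conclusion}\label{sec:conclude}

We have shown that the multicolor Erd\H{o}s--Gallai inequalities and
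parity guarantee a coloring as soon as they leave constant room for each
color at each vertex. The NP-hardness of recognizing degree matrices is
thus confined, for fixed $k$, to a layer of constant width along the
boundary of a polytope.

The results have clear limits. They are sufficient conditions and not an
exact characterization. The constant $C$ is large, so they do not apply
to the matrices with $13$ rows in~\cite{CFIM}. They concern arbitrary
colorings, and do not say which degree matrices belong to Ramsey
colorings.

We do not know whether the slack can be dropped from the test of
Theorem~\ref{thm:half} in the following sense. If every entry of each
column $c$ is at least $T_c/(2n-2)$, then~(\ref{eq:additive}) is a
fractional coloring. Is every such admissible matrix realizable? A
natural first case is that of $n/2$ columns, each of which is the degree
sequence of a spanning tree.

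\appendix
\section{Selected Proofs}\label{app:proofs}

\begin{proof}[of Lemma~\ref{lem:BF}]
  We change the probabilities in rounds. Call a variable $p_{i,o}$
  floating if it lies strictly between $0$ and $1$, and suppose that
  there are $f>0$ floating variables. An item with one floating variable
  has at least two, so there are at most $f/2$ such items. Call a
  coordinate heavy if its values in the load vectors of the floating
  variables sum to more than $2L$. There are fewer than $f/2$ heavy
  coordinates.

  Hence there is a nonzero direction in the floating variables that
  preserves the total probability of each item and the expected load in
  each heavy coordinate. Move in this direction until some variable
  reaches $0$ or $1$, and repeat. A variable that stops floating is never
  changed again, so the process ends with one option for each item. The
  expected load in a coordinate is constant while that coordinate is
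  heavy. Afterwards each remaining floating variable changes by less than
  $1$ in total, so the load changes by at most $2L$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:twins}]
  Write $\deg_c$ for the degree in color $c$, and suppose that
  $\deg_\alpha(u)\geq\deg_\alpha(u')+2$ for some $u,u'\in U$. Form a
  digraph on the colors with one arc for each common neighbor $z$ of $u$
  and $u'$, directed from the color of $uz$ to the color of $u'z$. At a
  color $c$, the out-degree minus the in-degree is
  $\deg_c(u)-\deg_c(u')$. So there is a directed path from $\alpha$ to a
  color $\beta$ with $\deg_\beta(u)<\deg_\beta(u')$.

  Exchange the colors of $uz$ and $u'z$ for every arc of this path. This
  moves $\one_\alpha-\one_\beta$ from the row of $u$ to the row of $u'$,
  and changes no other row. The sum $\sum_{v\in U}\sum_c\deg_c(v)^2$
  strictly decreases, so the process terminates. \qed
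\end{proof}

\end{document}
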